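# Traffic Equilibrium: The Worst-Case Error of Formulations Smaller Than the Link-Flow Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network with $m$ nodes, $n$ arcs and $q\le m$ commodities, the link-flow formulation of traffic equilibrium with fixed demand has $nq$ inequalities. We ask whether a much smaller formulation, chosen before the travel costs are known, can be approximately correct. In the worst case it cannot. Let $0<\epsilon<1$, let $m$ be large, let $m\le n\le m^2$, and let $\Gamma>1$ satisfy $r_0=nq/(\Gamma^{11}m^\epsilon)\ge1$. We construct an acyclic network on which every linear formulation with at most $r_0$ inequalities fails to rank some pair of cost scenarios, although their true total travel times differ by a factor of at least $1+\epsilon(\Gamma-1)/700$. All arc costs lie between $1$ and $\Gamma$, so no two scenarios differ by more than a factor $\Gamma$. In particular, saving a factor $m^\epsilon$ in size can force an error factor of order $m^{\epsilon/22}$. We extend the error bound to convex constraints of small dimension, to strictly increasing affine costs, and to two-way networks of degree three.

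# 1 Introduction

We consider a network that must carry given volumes of travel between given pairs of nodes, with each traveler taking a cheapest route. The resulting user equilibrium is usually described by a variational inequality [7, 18], written either in path flows or in commodity-specific link flows. Hagstrom and Tseng [9] gave conditions under which these two formulations agree, and reviewed the debate over which to use. Both are large. One has a variable for every route, and the other has a copy of the network for every commodity. A planner comparing many cost scenarios on one network might accept a moderate error in exchange for a third, much smaller, formulation. We show that on some networks no such exchange is available.

To be precise, take a directed network with $m$ nodes, arcs $k=1,\ldots,n$, and node-arc incidence matrix $\mathbf A$. Commodity $j=1,\ldots,q$ has demand $d_j>0$. The vector $\mathbf b^j$ equals $d_j$ at its origin, $-d_j$ at its destination, and $0$ elsewhere. The feasible total arc flows form the set

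$$L=\Big\{\sum_j\mathbf x^j\ \Big|\ \mathbf A\mathbf x^j=\mathbf b^j,\ \mathbf x^j\ge\mathbf 0,\ j=1,\ldots,q\Big\}.$$

Let $P\subseteq L$ consist of the flows obtained by dividing each demand among simple paths. For a cost function $\mathbf F:\Re^n_+\to\Re^n$ and a set $X\subseteq\Re^n_+$, let VI($X$) be the problem

$$\begin{array}{rl}\text{find}&\mathbf x\in X\\ \text{satisfying}&\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\quad\forall\ \mathbf y\in X.\end{array}$$

The link-flow formulation is VI($L$) and the path-flow formulation is VI($P$). For positive costs they have the same solutions [9, Theorems 3.1–3.3].

By a *formulation of size $r\ge1$ and width $\omega$* we mean a nonempty closed set $X\subseteq\Re^n_+$ given in the form

$$X=\{\mathbf M\mathbf z\mid \mathbf z\in Z\},\qquad Z=\{\mathbf z\mid\mathbf E\mathbf z=\mathbf e,\ \ \mathbf G_i\mathbf z\in K_i,\ i=1,\ldots,r\},\tag{1}$$

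where each $K_i\subseteq\Re^\omega$ is convex. Variables and equations are not counted. The data may depend in any way on the network, the demands and the range of the costs, but not on the costs themselves. We require neither $X\subseteq L$ nor $L\subseteq X$. Linear formulations have width one, and width three already admits the basic second-order and exponential cone constraints.

The link-flow formulation has size $nq$. Merging commodities with a common origin, as origin-based methods do [2], leaves $L$ unchanged and gives size at most $n\min\{m,q\}$. We therefore take $q\le m$.

We judge a formulation by the total travel time that it reports. For a constant cost vector $\mathbf c\ge\mathbf 0$ this is

$$T_X(\mathbf c)=\inf\{\mathbf c\cdot\mathbf x\mid\mathbf x\in X\},$$

and the true value is $T_L(\mathbf c)$. Suppose every arc has free-flow cost $1$, which congestion can raise to at most $\Gamma$. Then

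$$T_L(\mathbf 1)\le T_L(\mathbf c)\le\Gamma\,T_L(\mathbf 1).\tag{2}$$

Thus a model that ignores congestion is wrong by at most a factor $\Gamma$. Our main result, Theorem 3.2, says that on suitable networks a formulation of small width and of size at most $nq/(\Gamma^{11}m^\epsilon)$ is hardly better. There are two scenarios, one truly worse than the other by a factor $1+\epsilon(\Gamma-1)/700$, such that the formulation reports the worse one to be at least as good.

Smaller models have been sought by partially aggregating commodities [10] and by compressing path flows [20]. Lower bounds on the size of formulations begin with Yannakakis [19]. Exponential bounds are known for the traveling salesman and matching polytopes [8, 17], and for approximate formulations of several combinatorial problems [3, 22]. Among polytopes with small formulations, the spanning tree polytope has a cubic lower bound for symmetric formulations [15] and a recent near-cubic bound in general [21]. Lincoln, Vassilevska Williams and Williams [13] used layered graphs like ours to prove conditional running-time bounds for shortest cycles and paths. We know of no earlier bound of the present kind for approximate formulations of $L$.

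The closest method is that of Chan, Lee, Raghavendra and Steurer [5], developed further in [4, 12]. They approximate each dual multiplier of a linear program by a function of few variables, and then plant a locally consistent but globally impossible solution at a random location. We follow this plan, but two obstacles arise. First, the general theorems of [5, 12] lose a constant factor in the exponent of the size, whereas our whole question lies between $n$ and $n^2$. Second, demand is fixed, so an error on one commodity is diluted by all the others. We must deceive the formulation about nearly all commodities at once. Lemma 2.4 shows that the error in this simultaneous planting does not accumulate over the commodities.

Section 2 constructs the network and proves the necessary lemmas. Section 3 contains the main results, and Section 4 gives examples that limit how far they can be strengthened. Section 5 treats two-way streets, and Section 6 reviews the results and lists open questions. Flow and cost vectors and matrices are in bold, $\mathbf 1$ is the vector of ones, and logarithms are to base two.

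# 2 Preliminary Results

We first collect three general tools. For a finite set $V$ and a real function $f$ of $\xi\in\{-1,1\}^V$, let $\langle f\rangle$ be its average. For $S\subseteq V$ put $\xi_S=\prod_{v\in S}\xi_v$ and $\hat f(S)=\langle f\xi_S\rangle$. Then $f=\sum_S\hat f(S)\xi_S$ and $\langle f^2\rangle=\sum_S\hat f(S)^2$. Averaging $f$ over the coordinates outside $J\subseteq V$ gives

$$f^J=\sum_{S\subseteq J}\hat f(S)\xi_S.$$

**Hypercontractivity Theorem** (Bonami; see [14, Chapters 9–10]).

(a) If $0<\rho\le1$, then $\sum_S\rho^{|S|}\hat f(S)^2\le\langle|f|^{1+\rho}\rangle^{2/(1+\rho)}$.

(b) If $\hat f(S)=0$ whenever $|S|>t$, then $\langle f^{2g}\rangle\le(2g-1)^{gt}\langle f^2\rangle^g$ for every integer $g\ge1$.

Next, a compact set spanning a space of dimension $u$ contains a *spanner* [1]. This is a set of $u$ members such that every member is a linear combination of them with coefficients in $[-1,1]$. To obtain one, choose $u$ members whose determinant has the largest absolute value, and apply Cramer's rule.

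The third tool is a form of duality that needs no constraint qualification.

**Lemma 2.1** *Let $Z$ be as in (1), and let $\psi$ be an affine function that is nonnegative on $Z$. There are affine functions $\psi_1,\ldots,\psi_r$ on $\Re^\omega$ such that, for all $\mathbf z\in Z$, we have $\psi(\mathbf z)=\sum_i\psi_i(\mathbf G_i\mathbf z)$ and every term is nonnegative.*

*Proof:* Put $Z_0=\{\mathbf z\mid\mathbf{Ez}=\mathbf e\}$ and $Z_i=Z+\ker\mathbf G_i$ for $i\ge1$. These convex sets have intersection $Z$. A relative interior point of $Z$ lies in the relative interior of each of them. Hence the support function of $Z$ is the infimal convolution of their support functions, with the infimum attained [16, Corollary 16.4.1]. The linear part $\mathbf u$ of $\psi$ can therefore be written as $\mathbf u_0+\cdots+\mathbf u_r$ with

$$\inf_Z\mathbf u\cdot\mathbf z=\sum_{i=0}^r\mu_i,\qquad \mu_i=\inf_{Z_i}\mathbf u_i\cdot\mathbf z>-\infty.$$

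Finiteness implies that $\mathbf u_0\cdot\mathbf z$ is constant on $Z_0$. For $i\ge1$ it implies that $\mathbf u_i$ is orthogonal to $\ker\mathbf G_i$, so $\mathbf u_i\cdot\mathbf z-\mu_i$ is an affine function of $\mathbf G_i\mathbf z$. On $Z$ these functions are nonnegative and sum to $\psi-\inf_Z\psi$. Add the constant $\inf_Z\psi\ge0$ to the first. ∎

We now construct the network. Fix $\epsilon\in(0,1)$, $\Gamma>1$ and integers $m,n,q$ with

$$1\le q\le m\le n\le m^2,\qquad r_0:=\frac{nq}{\Gamma^{11}m^\epsilon}\ge1.\tag{3}$$

From here on, $m,n,q$ are upper bounds on the numbers of nodes, arcs and commodities. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$, and $m$ exceeds a threshold depending only on $\epsilon$. Set

$$\eta=\epsilon/40,\qquad\Delta=m^\eta,\qquad\ell=\lceil1/\eta\rceil,\qquad h=8\ell-1,$$

$$e=\lceil\log(\Gamma^2\Delta^7)\rceil,\qquad\beta_0=e+\lceil\log\Delta\rceil,\qquad a_0=\Big\lfloor\log\frac m{4h}\Big\rfloor,\qquad N=\Big\lfloor\log\frac n{64h^2}\Big\rfloor,$$

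$$a=\min\{a_0,N-\beta_0\},\qquad\beta=N-a,\qquad\bar q=\min\{q,2^{a-e}\}.$$

Since $n\le m^2$, we have $N\le2a_0$. Since $\Gamma^{11}\Delta^{40}\le n^2$, we have $2^{2\beta_0}=O(\Gamma^4\Delta^{16})=O(n^{4/5})$, and so $2\beta_0\le N$. It follows that $\beta_0\le\beta\le a$. Also $2^a=\Omega(m/(\Gamma^2\Delta^8))$. Therefore

$$\bar q=\Omega\Big(\frac q{\Gamma^4\Delta^{15}}\Big),\qquad 2^N=\Omega(n),\qquad\lambda:=2^{-e}\le\frac1{\Gamma^2\Delta^7}.\tag{4}$$

Let $B_0=\{1,\ldots,e\}$. As $\ell(\beta-e)\ge\log m\ge a$, we can cover $\{1,\ldots,a\}$ by $\ell$ subsets of size $\beta$, each containing $B_0$. Repeat them periodically to obtain *blocks* $B_1,\ldots,B_h$. Any $2\ell$ cyclically consecutive blocks include a full period, and so cover $\{1,\ldots,a\}$.

The nodes of the network are the triples $(i,y,s)$ with layer $i\in\{0,\ldots,h\}$, string $y\in\{0,1\}^a$ and sign $s\in\{-1,1\}$. There is an arc from $(i-1,y,s)$ to $(i,y',s')$ whenever $y$ and $y'$ agree outside $B_i$. Choose distinct strings $y^1,\ldots,y^{\bar q}$ that vanish on $B_0$. Commodity $j$ has unit demand from $(0,y^j,1)$ to $(h,y^j,-1)$. The network is acyclic, with $2(h+1)2^a\le m$ nodes and $4h2^N\le n/2$ arcs. Every route has $h$ arcs.

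Let $V=\{0,\ldots,h-1\}\times\{0,1\}^a$, and call its elements *sites*. The site of node $(i,y,s)$ is $v=(i\bmod h,y)$. Given $\xi\in\{-1,1\}^V$, give this node the label $s\xi_v$. Let $w_k(\xi)$ be $1$ if the ends of arc $k$ have different labels, and $0$ otherwise. The origin and destination of each commodity have opposite labels, so

$$T_L(\mathbf w(\xi))\ge\bar q\quad\forall\ \xi.\tag{5}$$

Our aim is a signed average of the vectors $\mathbf w(\xi)$ under which the demand can be routed almost for free, while all the multipliers of a small formulation remain nonnegative.

A *ring* is a sequence of strings $y_0,y_1,\ldots,y_h=y_0$ in which $y_{i-1}$ and $y_i$ agree outside $B_i$. We identify it with its set of sites $v_i=(i,y_i)$, $0\le i<h$. Putting $v_h=v_0$, we say that *step* $i$ joins $v_{i-1}$ to $v_i$. A nonempty set of sites in distinct layers divides the $h$ steps, read cyclically, into *gaps*. A triple of such sites is *balanced* if each of its gaps has fewer than $h/2$ steps.

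Independently for each commodity $j$, let $C_j$ be a uniformly random ring with $y_0=y^j$.

**Lemma 2.2** *(a) For every site $v$ outside layer $0$, we have $\sum_j\Pr[v\in C_j]\le\lambda$.*

*(b) For every balanced triple $U$, we have $\sum_j\Pr[U\subseteq C_j]\le2^{-N}$.*

*Proof:* Choose a ring uniformly from all rings. For each position in $\{1,\ldots,a\}$, the steps whose blocks contain that position divide the cyclically ordered layers into intervals. The ring is specified by one independent fair bit for each position and each of its intervals. Conditioning on $y_0=y^j$ gives the distribution of $C_j$.

(a) Condition only on $y_0$ vanishing on $B_0$. For positions in $B_0$, each layer is an interval by itself. Hence $y_i$ is still uniform for $1\le i<h$. The probabilities of containing $v$, summed over all $2^{a-e}$ possible values of $y_0$, therefore total $2^{a-e}2^{-a}=\lambda$.

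(b) The longest gap of $U$ has at most $(h-1)/2$ steps, so the second longest has at least $(h+1)/4=2\ell$. Every position thus belongs to a block in each of these two gaps. At least $\beta$ positions also belong to a block in the third gap. Containing $U$ prescribes at least two independent bits in every position, and three in those $\beta$ positions. Its probability is at most $2^{-2a-\beta}$. Summing the conditional probabilities over all $2^a$ values of $y_0$ gives at most $2^{-a-\beta}=2^{-N}$. ∎

Choose also a uniformly random $\sigma\in\{-1,1\}^V$, independent of the rings. If $C_j$ has sites $v_i=(i,y_i)$, the *assigned route* of commodity $j$ passes through the nodes $(i,y_i,\sigma_{v_0}\sigma_{v_i})$ for $0\le i<h$ and then reaches the destination. Let $z_i(\xi)$ be the product of the labels at the two ends of its $i$th arc. Then

$$z_i=\pm\,\sigma_{v_{i-1}}\sigma_{v_i}\xi_{v_{i-1}}\xi_{v_i},$$

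with the minus sign exactly when $i=h$. Define

$$D_j(\xi)=\sum_{I\subseteq\{1,\ldots,h\},\ |I|<h/2}\ \prod_{i\in I}z_i(\xi).$$

Although $z_1\cdots z_h=-1$, this signed density behaves locally as if every $z_i$ were $1$. It is a simple instance of the locally consistent solutions used in lower bounds for lift-and-project methods [6].

**Lemma 2.3** *Let $G$ be a set of commodities whose rings are pairwise disjoint, and let $D=\prod_{j\in G}D_j$.*

*(a) We have $D=\sum_{S\in H}\pm\sigma_S\xi_S$, where $H$ consists of the subsets of $\bigcup_{j\in G}C_j$ that meet each of these rings in an even number of sites. The signs do not depend on $\sigma$, and $\langle D\rangle=1$.*

*(b) Every arc satisfies $0\le\langle Dw_k\rangle\le1$. If arc $k$ is on the assigned route of some $j\in G$, then $\langle Dw_k\rangle=0$.*

*(c) If $J\cap C_j$ contains no balanced triple for any $j\in G$, then $D^J\ge0$.*

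*Proof:* (a) We have $\prod_{i\in I}z_i=\pm\sigma_S\xi_S$, where $S$ is the set of sites incident to exactly one step of $I$. Every even subset of the ring arises from exactly two sets $I$, and these are complementary. Since $h$ is odd, exactly one of them has $|I|<h/2$. The empty set contributes $1$. Now multiply over the disjoint rings.

(b) We have $w_k=(1\pm\xi_u\xi_v)/2$ for two distinct sites $u,v$, and all Fourier coefficients of $D$ lie in $\{-1,0,1\}$. This gives the first claim. On an assigned route, $w_k=(1-z_i)/2$ and $z_i$ is a term of $D$, so $\langle Dz_i\rangle=1$.

(c) By disjointness, it suffices to show that $D_j^U\ge0$ for $U=J\cap C_j$. If $|U|\le1$, then $D_j^U=1$. Otherwise we claim that some gap of $U$ has more than $h/2$ steps. If not, then $|U|\ge3$. As long as at least four sites remain, some two adjacent gaps have total length at most $h/2$, hence less than $h/2$, and we may delete the site between them. This process ends with a balanced triple, a contradiction.

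Thus $U$ is contained in the set $U_0$ of sites of a run $I_0$ of fewer than $h/2$ consecutive steps. The even subsets of $U_0$ correspond to the sets $I\subseteq I_0$. Hence

$$D_j^{U_0}=\prod_{i\in I_0}(1+z_i)\ge0,$$

and $D_j^U$ is an average of this function. ∎

The next lemma is the central estimate. Although $D$ may have exponentially many terms, it acts on a given function almost as $D^J$ does, for a small set $J$ that is known in advance.

**Lemma 2.4** *Let $0\le f\le m^4$ and $\langle f\rangle=1$. There is a set $J(f)$ of $O(\Gamma^2\Delta^7)$ sites with the following property. Fix any $J\supseteq J(f)$, and any rule that selects, from the rings alone, a set $G$ as in Lemma 2.3. Then*

$$\Pr\Big[\,|\langle(D-D^J)f\rangle|>\frac1{\Gamma\Delta^2}\Big]=O(m^{-4}).$$

*Proof:* Put $t=\lceil3h/\eta\rceil$, $g=\lceil2/\eta\rceil$ and $p=1/(\Gamma\Delta^3)$. Apply part (a) of the Hypercontractivity Theorem with $\rho=\eta/8$. Since $\langle f^{1+\rho}\rangle\le m^{4\rho}$, we obtain

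$$\sum_{|S|\le t}\hat f(S)^2\le\rho^{-t}m^{8\rho}=O(\Delta).\tag{6}$$

Let $J(f)$ be the union of the sets $S$ with $|S|\le t$ and $|\hat f(S)|\ge p$. By (6), it has $O(\Delta/p^2)=O(\Gamma^2\Delta^7)$ elements. By Lemma 2.3(a),

$$\langle(D-D^J)f\rangle=\sum_{S\in H,\ S\not\subseteq J}\pm\sigma_S\hat f(S)=Y_1+Y_2,$$

where $Y_1$ collects the terms with $|S|\le t$ and $Y_2$ the rest. Given the rings, both are fixed polynomials in the uniform signs $\sigma$.

A *placement* of a nonempty set $S$ is a map $\pi:S\to\{1,\ldots,\bar q\}$ that takes no value exactly once. It *occurs* if $v\in C_{\pi(v)}$ for all $v\in S$. Let $N_S$ count the placements of $S$ that occur. Every nonempty $S\in H$ has $N_S\ge1$, whatever rule selects $G$.

We first bound $Y_2$. Each ring has just one site in layer $0$. So if a placement of $S$ can occur, at least half of $S$ lies outside layer $0$, and some other layer contains at least $|S|/(2h)$ sites of $S$. These sites must lie on the rings of distinct commodities. Independence and Lemma 2.2(a) give $\Pr[N_S\ge1]\le\lambda^{|S|/(2h)}$. By orthogonality of the $\sigma_S$,

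$$\mathrm E\,Y_2^2\le\lambda^{t/(2h)}\langle f^2\rangle\le m^{-10}m^4=m^{-6}.$$

Condition (3) gives $\Gamma^{11}\Delta^{40}\le m^3$, so $\Gamma^2\Delta^4\le m$. By Markov's inequality, $|Y_2|>1/(2\Gamma\Delta^2)$ with probability $O(m^{-5})$.

To bound $Y_1$, let

$$W=\sum_{1\le|S|\le t,\ |\hat f(S)|<p}\hat f(S)^2N_S.$$

Given the rings, the mean of $Y_1^2$ is at most $W$. Part (b) of the Hypercontractivity Theorem therefore gives $\mathrm E\,Y_1^{2g}=O(\mathrm E\,W^g)$.

We claim that there is a constant $\kappa=O(1)$ such that, for every set $Q$ of at most $gt$ commodities and all values of their rings,

$$\mathrm E\,[\,W\mid C_j,\ j\in Q\,]\le\kappa p^2.\tag{7}$$

An occurring placement with all its values in $Q$ is determined by a subset of $C_j$ for each $j\in Q$. There are at most $2^{hgt}$ such placements, and each contributes at most $p^2$ to $W$.

For the other placements, fix $S$. Fix also its partition into the nonempty fibers of $\pi$, which fibers are sent into $Q$, and their values. There are $O(1)$ choices for each $S$. At least one fiber remains, and the remaining fibers are sent to distinct commodities outside $Q$. By independence, the total conditional probability of these placements is at most

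$$\prod_{\text{remaining fibers }U}\ \sum_j\Pr[U\subseteq C_j].$$

Each fiber has at least two sites, so it either lies in no ring or has a site outside layer $0$. By Lemma 2.2(a), the product is at most $\lambda$. By (6) and (4), these placements contribute $O(\lambda\Delta)=O(p^2)$ in all. This proves (7).

For $1\le u\le g$, expand $W^{u-1}$ as a nonnegative combination of indicators of events. Each event depends on a fixed set of at most $gt$ rings. Applying (7) to each term gives $\mathrm E\,W^u\le\kappa p^2\,\mathrm E\,W^{u-1}$. Hence $\mathrm E\,Y_1^{2g}=O(p^{2g})$. By Markov's inequality, $|Y_1|>1/(2\Gamma\Delta^2)$ with probability $O(\Delta^{-2g})=O(m^{-4})$. ∎

We can now produce the signed average.

**Lemma 2.5** *Let $r\le r_0$, and let $\mathcal F_1,\ldots,\mathcal F_r$ be linear spaces of functions of $\xi$, each of dimension at most $\Delta+1$. There is a linear functional $\nu$ on the functions of $\xi$, with $\nu(1)=1$, such that:*

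*(a) $\nu(u)\ge0$ for every nonnegative function $u$ in any $\mathcal F_i$;*

*(b) the vector $\tilde{\mathbf w}$ given by $\tilde w_k=\nu(w_k)$ has entries in $[0,1]$ and satisfies $T_L(\tilde{\mathbf w})\le\bar q/(2\Gamma)$.*

*Proof:* Put $\theta=1/(6h\Gamma)$. Note that (3) gives

$$r(\Delta+2)\le3m^3/\Gamma.\tag{8}$$

Let $\mathcal N_i$ be the set of functions $f$ in the span of $\mathcal F_i$ and the constants that satisfy $0\le f\le m^4$ and $\langle f\rangle=1$. This compact set has a spanner with at most $\Delta+2$ members. Let $J_i$ be the union of the sets $J(f)$ over this spanner. Then $|J_i|=O(\Gamma^2\Delta^8)$.

Draw the rings and the signs $\sigma$. Discard commodity $j$ if $C_j$ meets another ring, or if some $J_i\cap C_j$ contains a balanced triple. Let $G$ be the set of commodities that remain. The rings have distinct sites in layer $0$. So, by Lemma 2.2 and (4), the expected number discarded is at most

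$$h\lambda\bar q+2^{-N}\sum_i|J_i|^3=h\lambda\bar q+O\Big(\frac q{\Gamma^5\Delta^{16}}\Big)=O\Big(\frac{\bar q}{\Gamma\Delta}\Big).$$

With probability $1-O(1/\Delta)$, at most $\theta\bar q$ commodities are discarded. By Lemma 2.4 and (8), with probability $1-O(1/m)$ we have $|\langle(D-D^{J_i})f\rangle|\le1/(\Gamma\Delta^2)$ for every $i$ and every $f$ in the $i$th spanner. Fix an outcome with both properties.

Lemma 2.3(c) gives $D^{J_i}\ge0$. By the spanner property, every $f\in\mathcal N_i$ therefore satisfies

$$\langle Df\rangle\ge\langle(D-D^{J_i})f\rangle\ge-\frac{\Delta+2}{\Gamma\Delta^2}\ge-\theta.\tag{9}$$

We remove the remaining negativity by adding a small positive measure. Choose a spanner of the evaluation functionals on $\mathcal F_i$. This yields a set $\Xi_i$ of at most $\Delta+1$ points such that $\max|u|\le\sum_{\xi\in\Xi_i}|u(\xi)|$ for all $u\in\mathcal F_i$. Put $\tau=2m^{-4}$ and define

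$$\nu_0(u)=\langle Du\rangle+\theta\langle u\rangle+2\tau\sum_i\sum_{\xi\in\Xi_i}u(\xi),\qquad\nu=\nu_0/\nu_0(1).$$

By (8), the last two terms form a positive measure of mass at most $2\theta$. In particular, $\nu_0(1)\ge1$.

For (a), let $u\in\mathcal F_i$ be nonnegative and nonzero, and scale it to have maximum $1$. Then $(u+\tau)/(\langle u\rangle+\tau)$ belongs to $\mathcal N_i$. Inequality (9) gives

$$\langle Du\rangle+\theta\langle u\rangle\ge-(1+\theta)\tau\ge-2\tau.$$

The last term of $\nu_0(u)$ is at least $2\tau$, so $\nu(u)\ge0$.

For (b), Lemma 2.3(b) shows that $\nu_0(w_k)\ge0$ and $\nu_0(1-w_k)\ge0$. Thus $0\le\tilde w_k\le1$. The same lemma gives $\tilde w_k\le2\theta$ on the assigned routes of the commodities in $G$. Send every commodity along its assigned route. Those in $G$ cost at most $2\theta h\bar q$ in total, and the others cost at most $\theta h\bar q$. The sum is $\bar q/(2\Gamma)$. ∎

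# 3 Relationship Between Size and Accuracy

We first state the consequence of Lemma 2.5 in a form that also applies to modified networks. Here $L$ refers to the network of Section 2.

**Theorem 3.1** *Let $X$ be a formulation, in a space of any dimension, of size at most $r_0$ and width at most $\Delta$. Let $\mathbf c(\cdot)$ be an affine map that takes arc vectors with entries in $[0,1]$ to nonnegative cost vectors for $X$. Then there are $\xi$ and an arc vector $\tilde{\mathbf w}$ with entries in $[0,1]$ such that*

$$T_L(\tilde{\mathbf w})\le\frac{\bar q}{2\Gamma}\qquad\text{and}\qquad T_X(\mathbf c(\mathbf w(\xi)))\le T_X(\mathbf c(\tilde{\mathbf w})).$$

*Proof:* Let $T^*=\min_\xi T_X(\mathbf c(\mathbf w(\xi)))$. For each $\xi$, Lemma 2.1 provides affine functions $\psi_i^\xi$ with

$$\mathbf c(\mathbf w(\xi))\cdot\mathbf{Mz}-T^*=\sum_{i=1}^r\psi_i^\xi(\mathbf G_i\mathbf z)\quad\forall\ \mathbf z\in Z,\tag{10}$$

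all terms on the right being nonnegative. Regard the $\omega+1$ coefficients of $\psi_i^\xi$ as functions of $\xi$, and let $\mathcal F_i$ be their span. Take $\nu$ and $\tilde{\mathbf w}$ from Lemma 2.5.

For fixed $\mathbf z\in Z$, the $i$th term of (10) is a nonnegative member of $\mathcal F_i$. Apply $\nu$ to (10). Since $\mathbf c(\cdot)$ is affine and $\nu(1)=1$, we obtain $\mathbf c(\tilde{\mathbf w})\cdot\mathbf{Mz}\ge T^*$. This holds for every $\mathbf z\in Z$, so $T_X(\mathbf c(\tilde{\mathbf w}))\ge T^*$. ∎

Our main result follows.

**Theorem 3.2** *Let $0<\epsilon<1$ and $\Gamma>1$. Suppose that (3) holds and that $m$ is sufficiently large in terms of $\epsilon$. There is an acyclic network with at most $m$ nodes, $n$ arcs and $q$ commodities, each of unit demand, with the following property. For every formulation $X$ of size at most $nq/(\Gamma^{11}m^\epsilon)$ and width at most $m^{\epsilon/40}$, there are cost vectors $\mathbf c,\tilde{\mathbf c}$ with entries in $[1,\Gamma]$ such that*

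$$T_L(\mathbf c)\ge\Big(1+\frac{\epsilon(\Gamma-1)}{700}\Big)T_L(\tilde{\mathbf c})\qquad\text{but}\qquad T_X(\mathbf c)\le T_X(\tilde{\mathbf c}).$$

*Proof:* Apply Theorem 3.1 with $\mathbf c(\mathbf w)=\mathbf 1+(\Gamma-1)\mathbf w$. Put $\mathbf c=\mathbf c(\mathbf w(\xi))$ and $\tilde{\mathbf c}=\mathbf c(\tilde{\mathbf w})$. Every route has $h$ arcs, so (5) gives

$$\frac{T_L(\mathbf c)}{T_L(\tilde{\mathbf c})}\ge\frac{h+\Gamma-1}{h+(\Gamma-1)/(2\Gamma)}\ge1+\frac{\Gamma-1}{2h}.\tag{11}$$

The last inequality reduces to $1+(\Gamma-1)/(2h)\le\Gamma$, and so holds for every real $h\ge1$. Finally, $2h<16\lceil40/\epsilon\rceil<700/\epsilon$. ∎

Because the conclusion concerns the order of two reported values, no nondecreasing recalibration of the output can repair it. By (2), the relative discrepancy is the largest possible up to the factor $\epsilon/700$. For fixed $\Gamma$, the size bound is the largest possible up to a factor of order $m^\epsilon$, since size $nq$ permits an exact formulation.

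If the cost range may grow, a polynomial saving in size forces a polynomial error.

**Theorem 3.3** *Let $0<\epsilon<1$ and $1\le q\le m\le n\le m^2$, with $m$ sufficiently large. There is an acyclic network with at most $m$ nodes, $n$ arcs and $q$ unit demands such that every formulation $X$ of size at most $nq/m^\epsilon$ and width at most $m^{\epsilon/80}$ admits positive cost vectors $\mathbf c,\tilde{\mathbf c}$ with*

$$T_L(\mathbf c)\ge\frac{\epsilon}{1400}\,m^{\epsilon/22}\,T_L(\tilde{\mathbf c})\qquad\text{but}\qquad T_X(\mathbf c)\le T_X(\tilde{\mathbf c}).$$

*Proof:* Apply Theorem 3.2 with $\epsilon/2$ in place of $\epsilon$ and with $\Gamma=m^{\epsilon/22}$. ∎

We next let the costs depend on the flow. Call $\mathbf F$ *admissible* if each $F_k$ is an affine function of $x_k$ alone, has positive slope, and takes values in $[1,\Gamma]$ on $L$. Then VI($X$) is the optimality condition for minimizing a strongly convex quadratic over $X$. It has a unique solution $\mathbf x$, and we write $T_X(\mathbf F)=\mathbf F(\mathbf x)\cdot\mathbf x$.

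**Theorem 3.4** *Let the network and $X$ be as in Theorem 3.2. Suppose that $\alpha_1,\alpha_2>0$ satisfy*

$$\alpha_1T_L(\mathbf F)\le T_X(\mathbf F)\le\alpha_2T_L(\mathbf F)$$

*for every admissible $\mathbf F$. Then $\alpha_2/\alpha_1\ge1+\epsilon(\Gamma-1)/700$.*

*Proof:* For $\mathbf c$ with entries in $[1,\Gamma]$ and $0<\zeta<1$, define

$$F_k^\zeta(\mathbf x)=(1-\zeta)c_k+\zeta\big(1+(\Gamma-1)x_k/\bar q\big).$$

This function is admissible, since $0\le x_k\le\bar q$ on $L$. Let $\mathbf x^\zeta$ be the corresponding solution of VI($X$). For any $\mathbf y\in X$,

$$\mathbf 1\cdot\mathbf x^\zeta\le T_X(\mathbf F^\zeta)\le\mathbf F^\zeta(\mathbf x^\zeta)\cdot\mathbf y\le\Gamma\,\mathbf 1\cdot\mathbf y+\zeta\Gamma\,\mathbf x^\zeta\cdot\mathbf y.$$

Thus $\mathbf x^\zeta$ stays bounded as $\zeta\to0$, and $\mathbf F^\zeta(\mathbf x^\zeta)\to\mathbf c$. The middle inequality gives $\limsup T_X(\mathbf F^\zeta)\le T_X(\mathbf c)$. Also $T_X(\mathbf F^\zeta)=\mathbf c\cdot\mathbf x^\zeta+o(1)$, and $\mathbf c\cdot\mathbf x^\zeta\ge T_X(\mathbf c)$. Hence $T_X(\mathbf F^\zeta)\to T_X(\mathbf c)$. The same argument applies to $L$.

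The hypothesis therefore extends to constant costs with entries in $[1,\Gamma]$. For the vectors of Theorem 3.2 it gives

$$\alpha_1T_L(\mathbf c)\le T_X(\mathbf c)\le T_X(\tilde{\mathbf c})\le\alpha_2T_L(\tilde{\mathbf c}),$$

and the claim follows. ∎

# 4 Counterexamples to Some Stronger Statements

The following examples show the role of the hypotheses. They also show that a lower bound for exact formulations would not by itself imply our results.

## 4.1 Exactness is Expensive, Approximation is Free

Take the network of Section 2, and make each commodity begin its trip along a private road of $u$ new arcs. Deleting the new coordinates turns an exact formulation of this network into an exact formulation of the old one. By Theorem 3.2, any exact formulation of width at most $\Delta$ has size greater than $r_0$.

Now let $X$ consist of a single feasible flow. For all costs with entries in $[1,\Gamma]$,

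$$T_L(\mathbf c)\le T_X(\mathbf c)\le\Big(1+\frac{(\Gamma-1)h}{h+u}\Big)T_L(\mathbf c).$$

The error tends to zero as $u$ grows.

## 4.2 The Formulation Depends on the Costs

If $\mathbf F$ is known in advance and $\mathbf x^*$ is an equilibrium, then $X=\{\mathbf x^*\}$ gives the correct answer using equations alone. Our results therefore concern formulations meant to serve a range of scenarios. They do not bound the number of routes produced by column generation for one given cost function.

## 4.3 The Width is Large

Some restriction on width is necessary, since $\mathbf x\in L$ is itself one convex constraint. Our particular scenarios can even be separated with a single semidefinite constraint. In the network of Section 2, let $\mathbf a_k$ be the $k$th column of $\mathbf A$, and put

$$X=\Big\{\mathbf x\ge\mathbf 0\ \Big|\ \mathbf 1\cdot\mathbf x=h\bar q,\quad h\sum_kx_k\mathbf a_k\mathbf a_k^T-\sum_j\mathbf b^j(\mathbf b^j)^T\succeq0\Big\}.$$

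The Cauchy–Schwarz inequality along each route shows that $L\subseteq X$. Evaluating the quadratic form at the vector of node labels gives $\mathbf w(\xi)\cdot\mathbf x\ge\bar q/h$ on $X$. If $2\Gamma>h$, then any pair $\mathbf c,\tilde{\mathbf c}$ of the kind constructed for Theorem 3.2 satisfies

$$T_X(\mathbf c)\ge h\bar q+\frac{(\Gamma-1)\bar q}h>h\bar q+\frac{(\Gamma-1)\bar q}{2\Gamma}\ge T_X(\tilde{\mathbf c}).$$

A comparable theorem for large semidefinite constraints would thus need different scenarios.

# 5 Application to Two-Way Streets

The network of Section 2 has one-way arcs and nodes of high degree. Neither feature is essential. Call a network *two-way* if every arc has a reverse arc, and call a cost vector *symmetric* if the two directions have equal cost.

**Theorem 5.1** *Let $0<\epsilon<1$, $\Gamma>1$ and $1\le q\le m$, where $m$ is sufficiently large in terms of $\epsilon$ and $\Gamma^{11}m^\epsilon\le mq$. There is a two-way network with at most $m$ nodes, each having at most three neighbors, and at most $q$ unit demands, with the following property. For every formulation $X$ of size at most $mq/(\Gamma^{11}m^\epsilon)$ and width at most $m^{\epsilon/100}$, there are symmetric cost vectors $\mathbf c,\tilde{\mathbf c}$ with entries in $[1,\Gamma]$ such that*

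$$T_L(\mathbf c)\ge\Big(1+\frac{\epsilon(\Gamma-1)}{2800}\Big)T_L(\tilde{\mathbf c})\qquad\text{but}\qquad T_X(\mathbf c)\le T_X(\tilde{\mathbf c}).$$

*Proof:* Carry out the construction of Section 2 with parameters $\epsilon/2$, $m'=n'=\lfloor m/\log^2m\rfloor$ and $q'=\min\{q,m'\}$. For large $m$,

$$\frac{n'q'}{\Gamma^{11}(m')^{\epsilon/2}}\ge\frac{mq}{\Gamma^{11}m^\epsilon}\ge1,\qquad(m')^{\epsilon/80}\ge m^{\epsilon/100},$$

so Theorem 3.1 applies to $X$.

Replace each node by a complete binary in-tree and a complete binary out-tree, both of depth $\beta+1$, with an arc from the first root to the second. In layer $0$ keep only the out-tree, and in layer $h$ only the in-tree. Put the origins and destinations at the corresponding roots. Replace each original arc by a path of $u=2\beta+3$ arcs, from a leaf of the out-tree of its tail to a leaf of the in-tree of its head, using each leaf once. Finally, add all reverse arcs. The resulting network has $O(n'\log m)\le m$ nodes, each with at most three neighbors.

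Define $\mathbf c(\mathbf w)$ to be $1+(\Gamma-1)w_k$ in both directions on every arc of the path replacing arc $k$, and $1$ elsewhere. Take $\xi$ and $\tilde{\mathbf w}$ from Theorem 3.1, and let $\mathbf c,\tilde{\mathbf c}$ be the corresponding costs.

The new network is layered, and each destination is $2hu-1$ layers from its origin. Every route therefore has at least $2hu-1$ arcs. It must also traverse the whole replacement path of some arc whose ends have different labels. Routes that use only forward arcs have exactly $2hu-1$ arcs, and they correspond to the original routes. In the new network, then,

$$T_L(\mathbf c)\ge\bar q\big(2hu-1+u(\Gamma-1)\big),\qquad T_L(\tilde{\mathbf c})\le\bar q\Big(2hu-1+\frac{u(\Gamma-1)}{2\Gamma}\Big).$$

Apply (11) with $2h-1/u$ in place of $h$. The ratio is at least $1+(\Gamma-1)/(4h)$, and here $4h<2800/\epsilon$. ∎

The link-flow formulation of this network has size at most $3mq$, so for fixed $\Gamma$ the size bound is again nearly attained.

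# 6 Summary

We have studied whether accuracy can be traded for size in formulations of traffic equilibrium with fixed demand that are chosen before the costs are known. Size $nq$ suffices for an exact answer. On the networks constructed here, a formulation of small width and of size at most $nq/(\Gamma^{11}m^\epsilon)$ fails to rank two scenarios whose relative difference is a fixed fraction, depending on $\epsilon$, of the largest possible (Theorem 3.2). A polynomial saving can thus force a polynomial error (Theorem 3.3). The error bound persists for strictly increasing affine costs (Theorem 3.4) and for two-way networks of degree three (Theorem 5.1).

The networks of Section 3 are acyclic. On them the strongly acyclic, weakly acyclic, path-flow and link-flow sets of [9] all coincide. The difficulty comes entirely from keeping track of which traveler must reach which destination.

Several questions remain. Our networks are worst-case and nonplanar, and the theorems make no claim about planar networks or any particular road system. We have not tried to optimize the exponent $11$. Nor do we know whether the fraction $\epsilon/700$ can be replaced by a constant independent of $\epsilon$. Finally, Section 4.3 suggests that large semidefinite constraints may give useful approximations where small convex constraints do not. It would be valuable to know how accurate they can be for arbitrary costs.

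# References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

[2] H. Bar-Gera. Origin-based algorithm for the traffic assignment problem. *Transportation Science*, 36:398–417, 2002.

[3] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015.

[4] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[6] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *ACM Symposium on Theory of Computing*, 2009.

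[7] S. Dafermos. Traffic equilibrium and variational inequalities. *Transportation Science*, 14:42–54, 1980.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[9] J. N. Hagstrom and P. Tseng. Traffic equilibrium: Link flows, path flows and weakly/strongly acyclic solutions. Manuscript, 2001.

[10] A. Kazemi, P. Le Bodic, A. T. Ernst, and M. Krishnamoorthy. New partial aggregations for multicommodity network flow problems: An application to the fixed-charge network design problem. *Computers & Operations Research*, 136, 2021.

[11] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20:417–434, 2000. (The use of conditional expectations in (7) is in the spirit of this work.)

[12] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *ACM Symposium on Theory of Computing*, 2017.

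[13] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[15] S. Pokutta. (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017, 2026.

[16] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[17] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[18] M. J. Smith. The existence, uniqueness and stability of traffic equilibria. *Transportation Research B*, 13:295–304, 1979.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

[20] X. Zhou, P. Li, Y. Liu, Y. Li, and D. Bertsekas. Compressed traffic assignment with the augmented Lagrangian method. arXiv:2604.23101, 2026.

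[21] A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

[22] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
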